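# The Spinodal Point of Regular Gallager-type Codes Limits All Decoders of Sublinear Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random regular Gallager and MacKay–Neal codes of positive design rate on the binary symmetric channel, with bit degrees at least two and check degree at least four. Each bit may be estimated by any real polynomial in the received word, with coefficients depending arbitrarily on the code. We prove that for every $\varepsilon>0$ there is $\delta>0$ such that, for most long codes with $n$ bits, polynomials of degree $\delta n$ cannot improve by $\varepsilon$ on the mean-square error of belief propagation over an infinitesimally better channel. The same holds for the bit error rate of classical and quantum decoders that make $\delta n/2$ queries per bit and use unlimited computation. The cost of reliably decoding one bit of a Gallager code thus jumps from a bounded to a linear number of queries exactly at the belief-propagation threshold. Neither replica symmetry nor stability of a fixed point is assumed.

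---

Reliable communication needs a code whose words remain distinguishable after corruption, and a practical way of distinguishing them. Shannon [1] determined how much noise the first requirement allows. For the sparse codes of Gallager [2] and of MacKay and Neal (MN) [3], the second is met by belief propagation (BP), but in general only up to a lower noise level.

Kabashima, Murayama and Saad [4] explained this gap by methods of statistical physics. Optimal decoding fails at a thermodynamic transition, whereas BP is trapped earlier by a sub-optimal solution. They identified the spinodal point, where that solution disappears, with the highest practical noise level (see also [5]). For the $(3,6)$ Gallager code the two flip rates are numerically about $0.084$ and $0.101$ [6]. Much of this picture is now rigorous. Density evolution describes BP [6], MN codes with row weights $K=L=3$ reach capacity under optimal decoding [7], and spatial coupling closes the gap by changing the code [8]. These results leave open whether the spinodal point limits other decoders of the same code.

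The standard test of such a barrier is to bound the performance of low-degree polynomials [9]. Sharp bounds are known at the Kesten–Stigum threshold of block models [10]. In rank-one matrix estimation, message passing is optimal among polynomials of constant degree [11], of growing degree [12] and, under a stability assumption, of degree $o(n)$ [13]. The last result is the closest to ours. In these works the whole matrix or graph counts towards the degree. A receiver, however, knows the code in advance and may spend unlimited effort on it, for instance in collecting redundant checks or training weights. Bounds for a known graph are available for broadcasting on trees, up to a small power of their size [14], and for sum-of-squares proofs with pairwise uniform constraints [15]. Both concern an uninformative solution, whereas a decoder just beyond the spinodal point has already learned a great deal.

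In this Letter we prove that the spinodal point is a barrier up to degree proportional to the code length, with arbitrary dependence on the code. The proof bounds a hierarchy of cavity corrections, which terminates because the degree is limited.

We use $\pm1$ variables. There are $M$ checks and finitely many classes of bits. Each check has $r_t\ge1$ sockets of class $t$, and there are $n_t=Mr_t/l_t$ bits of class $t$, each with $l_t$ sockets. The graph $G$ is a uniform matching of bit sockets to check sockets, independent across classes. Put $n=\sum n_t$, $r=\sum r_t$ and $l=\max l_t$. The degrees are fixed and satisfy

$$l_t\ge2,\qquad r\ge4,\qquad \sum_t r_t/l_t>1. \tag{1}$$

The codeword $x$ is uniform among the vectors whose product around every check is $1$. The decoder receives $y_j=x_jz_j$, where the $z_j$ are independent signs with mean $\theta_t\in[0,1)$ in class $t$.

A Gallager code has one class, with $\theta=1-2p$ for flip rate $p$. The $(K,C,L)$ MN code has message bits with $(r_1,l_1)=(K,C)$ and transmitted bits with $(r_2,l_2)=(L,L)$, and $\theta=(0,1-2p)$. As in [7], we do not condition on invertibility of its square matrix. Taking $\theta_1>0$ gives the decoder a noisy hint about the message.

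BP is described on infinite trees. The root of the *tree of type $t$* is a check with one free socket of class $t$. Its other sockets lead down to bits, and a bit of class $u$ leads down to $l_u-1$ trees of type $u$. Let $F_j=\ln[(1+\theta_j)/(1-\theta_j)]$, where $\theta_j$ is the parameter of the class of $j$, and let $F=\max F_j$. Multiplied by the true bit values, the messages obey

$$\tanh\frac{h^{(d+1)}}2=\prod_j\tanh\frac{H_j^{(d)}}2,\qquad H_j^{(d)}=F_jz_j+\sum_a h_a^{(d)},\qquad h^{(0)}=0, \tag{2}$$

where $j$ and $a$ run over children. For a bit of class $t$ with all $l_t$ trees attached, put $m^{(d)}=\tanh\frac12\big(F_jz_j+\sum_ah_a^{(d)}\big)$. The mean-square error and bit error rate of BP are

$$\mathcal E_t(\theta)=\lim_d\mathbb E\big[1-(m^{(d)})^2\big],\qquad P_t(\theta)=\lim_d\tfrac12\mathbb E\big[1-|m^{(d)}|\big].$$

The expectations decrease with $d$ and with $\theta$, because BP computes a posterior mean on the tree [6]. Write $\theta+\epsilon$ for $\theta$ with every component increased by $\epsilon$, and let $\mathcal E_t^+(\theta)$ and $P_t^+(\theta)$ be the limits at $\theta+\epsilon$ as $\epsilon\downarrow0$. This plays the role of the very small initial bias used in [4].

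**Theorem.** *Fix degrees satisfying (1), parameters $\theta_t\in[0,1)$, and $\varepsilon>0$. There is $\delta>0$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$ over $G$. For every class $t$ and all real polynomials $f_j$ of degree at most $\delta n$,*

$$\frac1{n_t}\sum_{j\text{ in class }t}\mathbb E\big(x_j-f_j(y)\big)^2\ \ge\ \mathcal E_t^+(\theta)-\varepsilon. \tag{3}$$

*If moreover $|f_j|\le1$ on $\{\pm1\}^n$, then*

$$\frac1{n_t}\sum_{j\text{ in class }t}\frac{1-\mathbb E[x_jf_j(y)]}2\ \ge\ P_t^+(\theta)-\varepsilon. \tag{4}$$

*The expectations are over $x$ and $z$, and the polynomials may depend on $G$.*

We begin the proof on the tree. A *window* of depth $d$ consists of the first $d$ levels of checks of a tree, together with their child bits. Its *pattern* $\sigma$ records its type and the product of its noise variables around each of its checks. Let $\pi(\sigma)>0$ be the probability of the pattern, given the type, and let $\bar\sigma$ be $\sigma$ with the root entry reversed. Exactness of (2) on trees gives

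$$e^{-h^{(d)}}=\pi(\bar\sigma)/\pi(\sigma). \tag{5}$$

We also need the response of a bit $j$ to a descendant bit $k$. Regard $H_j^{(d)}$ as a function of the value $\varphi$ of $H_k$, with the other inputs fixed, and put

$$C_k^{(d)}(\varphi)=2\,\partial_\varphi\tanh\big(H_j^{(d)}/2\big).$$

This is the covariance of the spins $j$ and $k$ when a field $\varphi/2$ acts on $k$. It equals a constant divided by the square of the partition function, whose logarithm is $\frac12$-Lipschitz in $\varphi$. Hence

$$e^{-2|\varphi|}C_k^{(d)}(0)^2\le C_k^{(d)}(\varphi)^2\le e^{2|\varphi|}C_k^{(d)}(0)^2. \tag{6}$$

Note that $C_k^{(d)}(0)$ does not depend on the noise at or below $k$. Let $\kappa_\ell^{(d)}$ be the sum of $\mathbb E\,C_k^{(d+\ell-1)}(0)^2$ over the bits $k$ lying $\ell-1$ generations below $j$, maximized over the class of $j$.

**Lemma 1.** *For almost every small $\epsilon>0$, at the parameter $\theta+\epsilon$, either all $\mathcal E_t$ and $P_t$ vanish or both of the following hold.*

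*(a) For every type, $h^{(d)}$ converges almost surely to a finite limit, and $X=\sup_d|h^{(d)}|$ has all exponential moments.*

*(b) $\lim_{\ell\to\infty}\lim_{d\to\infty}\kappa_\ell^{(d)}=0$.*

*Proof.* By (5), $e^{-h^{(d)}}$ is a positive martingale, so $h^{(d)}$ converges in $(-\infty,\infty]$. Changing finitely many $z_j$ changes $h^{(d)}$ by a bounded amount, so the limit is infinite with probability zero or one. We have $|h^{(d+1)}|\le\min_j|H_j^{(d)}|$, and the children of a root of type $t$ include every class other than $t$. Thus, if one type has an infinite limit, all do, and the errors vanish. Suppose all limits are finite.

Put $Y_j=F+\sum_aX_a$. Then $X\le\min(Y_1,Y_2)$ for two independent children of the root. Let $\phi_d$ be the largest value, over types, of $\mathbb E\exp(\lambda\max_{d'\le d}|h^{(d')}|)$. For every $T>0$,

$$\phi_{d+1}\le e^{\lambda T}+e^{\lambda F}\phi_d^{\,l}\,\max_j\Pr(Y_j>T).$$

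Choose $T$ so that the last factor is at most $2^{-l-2}$, and then $\lambda>0$ with $e^{\lambda T}\le3/2$ and $e^{\lambda F}\le2$. Induction gives $\phi_d\le2$. Since $X\le(Y_1+Y_2)/2$, finite moments of order $\lambda$ give finite moments of order $2\lambda$. This proves (a).

For (b), consider $g_d(\epsilon)=\mathbb E\tanh^2(H_j^{(d)}/2)$, the mean square of the posterior mean of $x_j$ on the truncated tree. Condition on all observations except $y_k$. Let $\hat m$ be the conditional mean of $x_k$ and $\hat C$ its conditional covariance with $x_j$. By Bayes' rule, observing $y_k$ increases the mean square by

$$\frac{\theta_k^2\,\hat C^2}{1-\theta_k^2\hat m^2}. \tag{7}$$

Here $\theta_k\ge\epsilon$ denotes the increased parameter. The derivative of (7) in $\theta_k$ is at least $2\epsilon\hat C^2$. Also $|\hat C|=|C_k^{(d)}(\varphi)|$ for some $|\varphi|\le Y_k$. By (6) and independence,

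$$g_d'(\epsilon)\ge2\epsilon\sum_k\mathbb E\big[e^{-2Y_k}\big]\;\mathbb E\,C_k^{(d)}(0)^2.$$

Each $g_d$ is nondecreasing with values in $[0,1]$. Fatou's lemma therefore gives $\liminf_dg_d'(\epsilon)<\infty$ for almost every $\epsilon$. Each $C_k^{(d)}(0)$ is bounded and converges as $d\to\infty$. Hence $\sum_k\lim_d\mathbb E\,C_k^{(d)}(0)^2<\infty$, which implies (b). ∎

Next we record two expansion properties, obtained by standard counting. For a set $A$ of checks, let $\partial A$ be the set of bits joined to $A$ by an odd number of edges. Call a graph *good* if, for every nonempty set $A$ of at most $\gamma M$ checks, the number of edges at $A$ exceeds the number of adjacent bits by less than $5|A|/4$. Goodness survives the deletion of bits and checks. Counting the bits joined to $A$ by exactly one edge gives, for these sets,

$$|\partial A|>\#\{\text{edges at }A\}-\tfrac52|A|. \tag{8}$$

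In particular $\partial A\ne\emptyset$ whenever every check has at least three edges.

**Lemma 2.** *There are $\gamma,\gamma'>0$ such that, with probability tending to one, $G$ is good and every set $\partial A$ of size at most $\gamma'n$ equals $\partial A'$ for some $A'$ with $|A'|\le|\partial A|$.*

*Proof.* Expose the edges of a set of $a\le\gamma M$ checks one at a time. Each meets a previously seen bit with conditional probability at most $ca/M$. Thus $G$ fails to be good with probability at most

$$\sum_{1\le a\le\gamma M}\binom Ma2^{ra}(ca/M)^{5a/4},$$

which tends to zero for small $\gamma$.

Now let $|A|=\alpha M$ with $\gamma\le\alpha\le1-\gamma$. The bit sockets of class $t$ matched to $A$ form a uniform subset of density $\alpha$. Consider the subsets with a prescribed parity at each bit. Under the uniform law on them, the sockets of one bit have equal marginals, and one of these sockets is determined by the others. Subadditivity and concavity of entropy bound the number of such subsets by $2^{n_t(l_t-1)H_2(\alpha)}$, where $H_2$ is the binary entropy.

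It follows that $\partial A$ takes any given value with probability at most $n^{O(1)}2^{-nH_2(\alpha)}$. There are at most $2^{MH_2(\alpha)}$ sets $A$ of this size, and $M/n<1$. For small $\gamma'$, a union bound shows that none has $|\partial A|\le\gamma'n$, with probability tending to one.

If $|A|\le\gamma M$, then (8) gives $|A|\le|\partial A|$. Finally, suppose $|A^c|\le\gamma M$. The sets $\partial A$ and $\partial A^c$ differ exactly in the bits of odd degree. If there are none, use $A^c$. Otherwise $|\partial A|\ge\min_tn_t-r\gamma M>\gamma'n$ for small $\gamma$ and $\gamma'$. ∎

We now set up the hierarchy, at a parameter where (a) and (b) of Lemma 1 hold. The constants will be chosen in the order $\ell,\eta,d,q,\delta_1,\delta$. Put $D=\lfloor\delta n\rfloor+1$.

A *state of size $N$* specifies $n-N$ of the bits, some of the checks, and at most one free socket on each check, so that the remaining sockets can be matched class by class. Let $\Gamma$ be a uniform such matching. The state also specifies *slots*, placed on disjoint sets of free sockets. There are two kinds:

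- A *defect* occupies one free socket.
- A *window* of depth $d$ has the downward edges of its bottom bits attached to free sockets of the right classes. It has its own independent noise and is not part of $\Gamma$.

Let $s$ be the vector of products of the noise of $\Gamma$ around its checks. The bottom bits of the windows multiply the entries to which they are attached, giving the observed syndrome $\tilde s$. Let $\mathcal P(\Gamma)$ be the space of multilinear polynomials of degree at most $D$ with one variable per check.

For a sign vector $b$ define the shift $T_bf(s)=f(bs)$, and let $T_a$ reverse the entry of check $a$. For a window, let $\mathsf S_\sigma$ be the average of the shift produced by its bottom bits, conditional on its pattern being $\sigma$. Assign the operator $T_a-1$ to a defect at $a$, and the operator $\mathsf S_{\bar\sigma}-\mathsf S_\sigma$ to a window with pattern $\sigma$. All these operators are diagonal on monomials, so they commute. Let $\Xi$ be their product over the slots.

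A *certificate* is a function $U$ of the noise such that

$$\mathbb E\big[Uf(\tilde s)\mid\text{patterns}\big]=\mathbb E\big[(\Xi f)(s)\big]\qquad\text{for all }f\in\mathcal P(\Gamma),$$

with $\Gamma$ and the patterns held fixed on both sides. Bounding low-degree correlations by certificates follows [9,10]. For good $\Gamma$, let $u$ be the certificate of least conditional second moment; it exists by Lemma 3 below. Otherwise put $u=0$. The *value* of the state is

$$\mathcal V=\mathbb E\Big[u^2\prod_{\text{windows}}w(\sigma)\Big],\qquad w(\sigma)=\exp\Big(2\max_{d'\le d}|h^{(d')}|\Big),$$

where the expectation now includes $\Gamma$.

Put $\bar w=\max_t\mathbb Ee^{2X}$ and $Q=12(\bar w+1)$. For a state of small size with $\nu$ windows and $\nu_0$ defects, we aim to prove $\mathcal V\le2\eta^\nu Q^{\nu_0}$. The restriction on degree enters the hierarchy only through the following crude bound.

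**Lemma 3.** *Given $\eta\in(0,1)$ and $\delta_2>0$, the following holds for small $\delta$ and large $n$. In every state, conditionally on any good $\Gamma$, a certificate exists and the value is at most $e^{\delta_2n}\eta^\nu Q^{\nu_0}$.*

*Proof.* The operator of a slot annihilates every monomial containing none of its checks. So $\Xi=0$ on $\mathcal P(\Gamma)$ if $\nu+\nu_0>D$. Otherwise, writing $f=\sum_Af_A\prod_{a\in A}s_a$, we have $|\mathbb E\,\Xi f|\le2^D\sum_A|f_A|$.

Take $2D\le\gamma M$. By (8), the sets $\partial A$ with $|A|\le D$ are distinct. For each $b$, the function $f(bs)$ is therefore a multilinear polynomial in the noise, of degree at most $rD$, with coefficients $\pm f_A$. Expand it in the orthonormal products of $(z_j-\theta_j)/(1-\theta_j^2)^{1/2}$. The coefficients of each such product have absolute sum at most $c^D$. By Cauchy–Schwarz,

$$\Big(\sum_A|f_A|\Big)^2\le c^{2D}\binom n{\le rD}\,\mathbb Ef(bs)^2.$$

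Average over the shift produced by the windows and apply the Riesz representation theorem. The value divided by $\eta^\nu Q^{\nu_0}$ is at most $(4c^2\bar w/\eta)^D\binom n{\le rD}$, which is below $e^{\delta_2n}$ for small $\delta$. ∎

We improve this bound by cavity steps, which relate each state to states with other numbers of slots, much as in the Kirkwood–Salsburg equations [16]. To *delete a bit*, reveal all its edges and free the check sockets they meet. To *delete a check*, reveal and delete its bits one at a time. An edge revealed from a bit is a *hit* if it meets a check that already has a free or revealed socket.

Select one slot and call the others *spectators*.

- If the slot is a defect, delete $d$ levels of checks starting from it. They form one new window.
- If it is a window, delete the $\ell$ levels of checks below it. View the enlarged window as a top of $\ell$ levels carrying new *main windows* of depth $d$. Then delete $q$ *stars* of each class $t$. A star consists of the remaining bit of that class with the lowest label, together with the $l_t$ new windows of depth $d$ rooted at its checks.

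Let $J_0$ bound the number of planned deletions of checks and star centres; it does not depend on $n$. The step is *clean* if there is no hit. All deleted pieces are then trees, and every remaining check has at most one free socket. Given the revealed edges, the remaining graph $\Gamma'$ is again uniform. It is good if $\Gamma$ is good.

Fix the outcome of a clean step. For a set $I$ of new windows, let $u_I$ be the least certificate of the state on $\Gamma'$ whose slots are the spectators and $I$. Let $\Xi'$ be the product of the spectators' operators. Fixing the noise in the other new windows merely shifts a polynomial. Consequently, for $f\in\mathcal P(\Gamma')$,

$$\mathbb E\big[u_If(\tilde s)\mid\text{patterns}\big]=\mathbb E\Big[\Xi'\prod_{i\in I}(\mathsf S_{\bar\sigma_i}-\mathsf S_{\sigma_i})\prod_{i\notin I}\mathsf S_{\sigma_i}\,f\Big], \tag{9}$$

where $\tilde s$ includes the shifts of all windows. Replacing $\sigma_i$ by $\bar\sigma_i$ for all $i$ in a set $I'$ is thus represented by $\sum_{I\subseteq I'}u_I$. A polynomial in $\mathcal P(\Gamma)$ belongs to $\mathcal P(\Gamma')$ once the syndromes of the deleted checks are fixed, so (9) applies to it as well.

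**Lemma 4.** *Suppose that $\Gamma$ is good and the step is clean.*

*(i) If the selected slot is a defect, then $(e^{-h}-1)u_\emptyset+e^{-h}u_{\{1\}}$ is a certificate, where $h$ is the message of the new window.*

*(ii) If it is a window, then*

$$U_0=(\rho-1)u_\emptyset+\rho\sum_{I\ne\emptyset}\chi_Iu_I,\qquad\rho=e^{h^{(d)}-h^{(d+\ell)}},$$

*is a certificate. Here $I$ ranges over sets of main windows. The coefficients depend only on the top noise and the main patterns, and satisfy $|\chi_I|\le1$. For one window, $\chi_i=\partial h^{(d+\ell)}/\partial h_i^{(d)}$.*

*(iii) For a star with centre $j$, put $\omega=(z_j,\sigma_1,\dots,\sigma_{l_t})$ and $\bar\omega=(-z_j,\bar\sigma_1,\dots,\bar\sigma_{l_t})$. For any function $\psi(\omega)$, let $\psi^*(\omega)=\psi(\bar\omega)\Pr(\bar\omega)/\Pr(\omega)$ and*

$$O_\psi=(\psi-\psi^*)u_\emptyset+\psi\sum_{I\ne\emptyset}u_I,$$

*where $I$ ranges over sets of windows of the star. Then $\mathbb E(\psi-\psi^*)=0$, and $O_\psi$ is orthogonal to $f(\tilde s)$ for all $f\in\mathcal P(\Gamma)$. The orthogonality holds conditionally on the spectators' patterns and on the noise in the other deleted pieces and in the selected slot.*

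*Proof.* Write $f_\sigma$ for $f$ with the deleted syndromes fixed according to $\sigma$.

(i) Reversing the root entry replaces $\sum_\sigma\pi(\sigma)\mathsf S_\sigma f_\sigma$ by

$$\sum_\sigma\pi(\sigma)\mathsf S_\sigma f_{\bar\sigma}=\sum_\sigma\pi(\sigma)e^{-h}\mathsf S_{\bar\sigma}f_\sigma.$$

Now apply (9).

(ii) Let $\sigma$ be the old pattern and $\tau$ the pattern of the enlarged window. By (5), $\pi(\bar\tau\mid\bar\sigma)=\rho\,\pi(\tau\mid\sigma)$. The polynomial $f$ does not depend on the root entry of $\tau$. Hence $(\mathsf S_{\bar\sigma}-\mathsf S_\sigma)f$ may be replaced by the average, over $\tau$ given $\sigma$, of

$$(\rho-1)\mathsf S_\tau f_\tau+\rho\,(\mathsf S_{\bar\tau}-\mathsf S_\tau)f_\tau.$$

The first term is represented by $(\rho-1)u_\emptyset$.

For the second, let $z$ be the true top noise and $z'$ any other value of it. With the syndromes fixed, passing from $z$ to $z'$ replaces $\sigma_i$ by $\bar\sigma_i$ exactly when the parent bit of window $i$ changes. Let $I(z')$ be the set of these windows. Decomposing $\mathsf S_{\bar\tau}$ and $\mathsf S_\tau$ according to $z'$ and applying (9) gives the coefficients

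$$\chi_I=\Pr\big(I\subseteq I(z')\mid\bar\tau\big)-\Pr\big(I\subseteq I(z')\mid\tau\big).$$

In particular $\chi_\emptyset=0$. Window $i$ contributes a factor $e^{-h_i^{(d)}}$ to the relative weight of $z'$ exactly when $i\in I(z')$. Differentiating $\ln\pi(\tau)-\ln\pi(\bar\tau)$ gives the formula for $\chi_i$.

(iii) The configurations $\omega$ and $\bar\omega$ have the same observed syndromes. Substituting $\bar\omega$ for $\omega$ therefore gives

$$\sum_\omega\Pr(\omega)\psi(\omega)\prod_a\mathsf S_{\bar\sigma_a}f_\omega=\sum_\omega\Pr(\omega)\psi^*(\omega)\prod_a\mathsf S_{\sigma_a}f_\omega.$$

Apply (9) to both sides. The same substitution gives $\mathbb E\psi^*=\mathbb E\psi$. ∎

The stars deal with the main difficulty. Lemma 1(b) controls $\sum_i\chi_i^2$, but the certificates $u_{\{i\}}$ depend on the same graph and may add coherently. Such a mode need not contract; a similar instability away from Nishimori's condition is known in message passing [17]. We cancel it by subtracting the functions $O_\psi$, whose windows are exchangeable with the main ones. The cancellation costs only terms of second order.

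**Lemma 5.** *There is $\ell$ such that, for every sufficiently small $\eta$, there are $d$ and $q$ with the following property. Fix the outcome of a clean step. Suppose that every state on $\Gamma'$ with $\nu'$ windows and $\nu_0'$ defects has value at most $\Phi\eta^{\nu'}Q^{\nu_0'}$. Then the value of the original state, conditional on this outcome, is at most $\frac16\Phi\eta^\nu Q^{\nu_0}$.*

*Proof.* Any certificate gives an upper bound on the value, and graphs that are not good contribute zero. For a defect, both $(e^{-h}-1)^2$ and $e^{-2h}$ are at most $w$. Lemma 4(i) gives the bound $2(\bar w+\eta)\Phi\eta^\nu Q^{\nu_0-1}$, which suffices.

Now let the selected slot be a window with pattern $\sigma$. Let $\Omega$ be the product of the spectators' weights, and put $\Theta=\Phi\eta^{\nu-1}Q^{\nu_0}$. The hypothesis says that $V_I=\mathbb E[\Omega u_I^2\mid(\sigma_i)_{i\in I}]$ satisfies

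$$\mathbb E\Big[V_I\prod_{i\in I}w(\sigma_i)\Big]\le\Theta\eta^{|I|}. \tag{10}$$

Below, $c_0$ depends only on the degrees and the channel, $c_\ell$ may also depend on $\ell$, and $c_d$ also on $d$. None depends on $q$ or $\eta$. There are finitely many patterns, so $V_I\le c_d\Theta\eta^{|I|}$ for the sets $I$ that occur.

Let $X'=\max_{d'\le d+\ell}|h^{(d')}|$ at the root of the enlarged window. Every check has at least three children, so $|h|\le\frac13\sum_j|H_j|$. Iterating through the top gives

$$w(\sigma)\rho^2\le e^{6X'}\le c_\ell\prod_{i\text{ main}}w(\sigma_i). \tag{11}$$

For a main window $i$ of type $t$ and a star $\beta$ of class $t$, define

$$\psi_{i\beta}=\sum_{a=1}^{l_t}\frac{\mathbf 1[\sigma_{\beta a}=\sigma_i]}{\pi(\sigma_i)}-(l_t-1).$$

The windows of a star are independent, so for each $a$ and each pattern $\sigma'$,

$$\mathbb E\big[\psi_{i\beta}\,\mathbf 1[\sigma_{\beta a}=\sigma']\ \big|\ \sigma_i\big]=\mathbf 1[\sigma_i=\sigma']. \tag{12}$$

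By Lemma 4,

$$U=U_0-\sum_{i\text{ main}}\frac{\rho\chi_i}{q\,l_{t(i)}}\sum_{\beta\text{ of class }t(i)}O_{\psi_{i\beta}}$$

is a certificate. We split it into five parts and estimate each in the norm $\|U\|^2=\mathbb E[\Omega w(\sigma)U^2]$. By *local data* we mean the patterns of the new windows, the top noise and the noise at the star centres.

*First,* the term $(\rho-1)u_\emptyset$ has squared norm at most $\Theta\,\mathbb E[w(\sigma)(\rho-1)^2]$. By Lemma 1(a) and dominated convergence, the expectation tends to zero as $d\to\infty$.

*Second,* consider the terms $(\psi-\psi^*)u_\emptyset$. Given the main patterns and the top noise, their coefficients are averages of $q$ independent, centred, bounded variables. The function $u_\emptyset$ is independent of the local data. The squared norm is at most $c_d\Theta/q$.

*Third,* the terms of $U_0$ with $|I|\ge2$ have squared norm at most $c_\ell\Theta\eta^2$, by (10) and (11).

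*Fourth,* consider the star terms with $|I|\ge2$. Fix $i$ and the positions $I$ within a star. Given the local data, Minkowski's inequality bounds the $\Omega$-weighted norm of $q^{-1}\sum_\beta\psi_{i\beta}u_{\beta,I}$ by $q^{-1}\sum_\beta|\psi_{i\beta}|V_{\beta,I}^{1/2}$. Given $\sigma_i$, this is an average of independent variables. Its variance is at most $c_d\Theta\eta^2/q$, and each summand has mean at most

$$\sum_a\mathbb E\big[V_{\beta,I}^{1/2}\ \big|\ \sigma_{\beta a}=\sigma_i\big]+l\,\mathbb EV_{\beta,I}^{1/2}.$$

The patterns $\sigma_i$ and $\sigma_{\beta a}$ have the same law. Jensen's inequality, (10) and (11) thus bound the squared norm of this part by $(c_\ell+c_d/q)\Theta\eta^2$.

*Fifth,* the remaining terms have the form $\sum_v\alpha_vu_{\{v\}}$, where $v$ runs over all new windows and the $\alpha_v$ depend on the local data. Exchanging the checks attached to two new windows of the same type preserves the law of $\Gamma'$. Hence there are functions $V$ and $B$ such that, given the local data,

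$$\mathbb E\big[\Omega u_{\{v\}}^2\big]=V(\sigma_v),\qquad\mathbb E\big[\Omega u_{\{v\}}u_{\{v'\}}\big]=B(\sigma_v,\sigma_{v'})\quad(v\ne v').$$

They satisfy $B(\sigma',\sigma'')^2\le V(\sigma')V(\sigma'')$. Put $\Sigma(\sigma')=\sum_{v:\sigma_v=\sigma'}\alpha_v$. The conditional second moment of our sum is

$$\sum_v\alpha_v^2\big[V(\sigma_v)-B(\sigma_v,\sigma_v)\big]+\sum_{\sigma',\sigma''}\Sigma(\sigma')\Sigma(\sigma'')B(\sigma',\sigma'').$$

By (12), given the main patterns and the top noise, every $\Sigma(\sigma')$ has mean zero and variance at most $c_d/q$. The star windows have $\sum\alpha_v^2\le c_d/q$. The squared norm of the fifth part is therefore at most

$$2\sum_{i\text{ main}}\mathbb E\big[w(\sigma)\rho^2\chi_i^2V(\sigma_i)\big]+c_d\Theta/q.$$

To estimate the sum, let $k$ be the parent bit of window $i$. Let $j$ be the child of the root on the path to $k$, and let $j'$ be another child of the root. Differentiating (2) gives $|\chi_i|\le\cosh^2(h^{(d+\ell)}/2)\,|C_k(H_k)|$, where $C_k=C_k^{(d+\ell-1)}$. Since $X'\le Y_{j'}$, (6) and (11) imply

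$$w(\sigma)\rho^2\chi_i^2\le e^{8Y_{j'}}\;C_k(0)^2\;e^{2F}\prod_{i'\text{ below }k}w(\sigma_{i'}).$$

The factors on the right are independent. By Lemma 1(a) and (10), the sum is at most $c_0\kappa_\ell^{(d)}\Theta\eta$.

Altogether,

$$\|U\|^2\le5\Theta\Big(c_0\kappa_\ell^{(d)}\eta+c_\ell\eta^2+\mathbb E\big[w(\sigma)(\rho-1)^2\big]+c_d/q\Big).$$

Choose $\ell$ with $c_0\lim_d\kappa_\ell^{(d)}<1/120$. Then take $\eta$ small, $d$ large and $q$ large, in this order, so that each of the four terms is at most $\eta/120$. This gives $\|U\|^2\le\Theta\eta/6$. ∎

It remains to handle the steps that are not clean. For these we use a closure procedure of the kind familiar from proof complexity (see [15]).

**Lemma 6.** *With $\ell,\eta,d,q$ as in Lemma 5, there is $\delta>0$ such that, for each fixed $N$ and all large $n$, every state of size $N$ has value at most $2\eta^\nu Q^{\nu_0}$.*

*Proof.* For small $\delta_1$, put $\delta_2=\delta_1/(2rJ_0)$ and choose $\delta$ by Lemma 3. We prove by downward induction on $N$ that every state of size $N$ has value at most $\Phi(N)\eta^\nu Q^{\nu_0}$, where

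$$\Phi(N)=1+\exp\Big(\delta_2n+\frac{N-\delta_1n}{rJ_0}\Big).$$

This implies the lemma. For $N\ge\delta_1n$ the bound follows from Lemma 3. A state without slots has value at most $1$.

For any other state, perform a cavity step. A clean step deletes at least one and at most $rJ_0$ bits. By Lemma 5, clean outcomes contribute at most $(e/6)\Phi(N)\eta^\nu Q^{\nu_0}$.

If a hit occurs, finish the current deletion and abandon the planned ones. Then delete checks with two or more free sockets until none remains. Let $J$ be the number of these further deletions, and abort if it reaches $J_1=\lfloor\delta_1n/r\rfloor$.

The size stays below $3\delta_1n$ throughout. Each revealed edge is therefore a hit with conditional probability at most $p_0=c\delta_1$, where $c$ depends only on the degrees. A deletion reveals at most $rl$ edges, and each further deletion requires a different earlier hit. Hence, for $0\le j\le J_1$,

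$$\Pr(\text{a hit occurs and }J\ge j)\le2^{(J_0+j)rl}\,p_0^{\max(j,1)}. \tag{13}$$

For small $\delta_1$, an abort has probability $O(e^{-J_1})$. By Lemma 3 it contributes $o(1)\eta^\nu Q^{\nu_0}$.

Fix an outcome with a hit and no abort. Let $A$ be the set of deleted checks, so that $|A|\le J_0+J\le\gamma M$. Call a slot *spoiled* if it is the selected slot or uses a check of $A$. There are at most $|A|+1$ such slots. Condition on the noise in the spoiled windows and absorb its shift into $f$. The product of the spoiled operators is then a signed combination of shifts $T_b$ on their checks, of total mass at most $2^{|A|+1}$.

If $\Gamma$ is good, (8) shows that the checks in $A$ are linearly independent modulo two. The restriction of $b$ to $A$ can thus be undone by reversing the noise on some bits adjacent to $A$, all of which have been deleted. This change of variables costs a likelihood ratio of at most $e^{Fr|A|}$. It leaves a shift on checks of $\Gamma'$ that belonged to spoiled slots or adjoin the newly deleted bits. There are at most $c_d(|A|+1)$ such checks. Each has one free socket, and none is used by an unspoiled slot.

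Write each remaining reversal as $1+(T_a-1)$ and expand. We obtain a certificate that combines the least certificates of states on $\Gamma'$ formed by the unspoiled slots and at most $c_d(|A|+1)$ new defects. The number of terms, their coefficients, the weights of the spoiled windows and the increase in $\eta^\nu Q^{\nu_0}$ are all at most exponential in $J+1$. Also $\Phi(N+r(J_0+J))\le e^{1+J/J_0}\Phi(N)$. By induction, the conditional value is at most

$$c_*^{J+1}\,\Phi(N)\,\eta^\nu Q^{\nu_0},$$

where $c_*$ does not depend on $\delta_1$.

By (13), these outcomes contribute at most $\frac14\Phi(N)\eta^\nu Q^{\nu_0}$ if $\delta_1$ is small. Since $e/6+1/4<1$, the induction closes for large $n$. ∎

*Proof of the Theorem.* Choose $\theta'=\theta+\epsilon$ as in Lemma 1, with $\mathcal E_t(\theta')$ and $P_t(\theta')$ within $\varepsilon/2$ of $\mathcal E_t^+(\theta)$ and $P_t^+(\theta)$. If these errors vanish, there is nothing to prove.

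The output $y$ at $\theta$ is obtained from an output $y'$ at $\theta'$ by independent flips. Replacing $f(y)$ by $\mathbb E[f(y)\mid y']$ does not increase its degree, its supremum or its mean-square error, and preserves its correlation with $x_j$. We may therefore work at $\theta'$.

Fix a bit $j$ and delete its star of depth $d$ from $G$. With probability tending to one, there is no hit and the conclusion of Lemma 2 holds. Assume both. Let $\mu_j$ be the conditional mean of $z_j$ given the syndromes of the star. Then $\hat x_j=y_j\mu_j$ is the BP estimate after $d$ iterations. Define

$$\Delta_j=\sup_{\deg f\le\delta n}\frac{|\mathbb E[(x_j-\hat x_j)f(y)]|}{\|f(y)\|_2}.$$

Group the monomials $y_S=x_Sz_S$ of $f$ according to the function $x_S$ on the code. Distinct groups are orthogonal, because $x$ is uniform on a linear code. Only the group with $x_S=x_j$ is correlated with $x_j-\hat x_j$. For its members, $S\triangle\{j\}=\partial A$ for some $A$. By Lemma 2, taking $\delta<\gamma'$, we may choose $|A|\le D$. This group thus sums to $y_jg(s)$ with $g\in\mathcal P(G)$, and

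$$\|g(s)\|_2\le\|f(y)\|_2,\qquad\mathbb E[(x_j-\hat x_j)f]=\mathbb E[(z_j-\mu_j)g].$$

Apply Lemma 4(iii) to this star, with no spectators and

$$\psi(\omega)=z_j\,\frac{\Pr(\bar\omega)}{\Pr(\omega)+\Pr(\bar\omega)}.$$

Then $\psi^*=-\psi$ and $\psi-\psi^*=z_j-\mu_j$. Therefore

$$\mathbb E[(z_j-\mu_j)g]=-\sum_{I\ne\emptyset}\mathbb E[\psi u_Ig],$$

so $\Delta_j\le\sum_{I\ne\emptyset}\|u_I\|_2$. Set $\Delta_j=1$ on the excluded event. Lemma 6 gives

$$\mathbb E_G\,\Delta_j^2\le2\cdot4^l\eta+o(1). \tag{14}$$

The function $\hat x_j$ has bounded degree. For $\deg f\le\delta n$, put $v=\|f-\hat x_j\|_2$. Then

$$\mathbb E(x_j-f)^2\ge\mathbb E(x_j-\hat x_j)^2+v^2-2v\Delta_j\ge\mathcal E_t(\theta')-\Delta_j^2.$$

If $|f|\le1$, then $\mathbb E[x_jf]\le\mathbb E|\hat x_j|+\Delta_j$, and so

$$\tfrac12\big(1-\mathbb E[x_jf]\big)\ge P_t(\theta')-\tfrac12\Delta_j.$$

Both final bounds are trivial on the excluded event. Average them over each class. Since $\eta$ can be taken arbitrarily small, (14) and Markov's inequality give (3) and (4). ∎

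We now turn to the consequences for decoding. The expected $\pm1$ output of a randomized algorithm making $T$ adaptive queries to $y$ is a bounded polynomial of degree at most $T$. For a quantum algorithm the degree is at most $2T$ [18]. In either case the left side of (4) is its bit error rate, and no restriction is placed on its computation or on its knowledge of $G$. The bound (3) also covers linear combinations of arbitrarily many functions of at most $\delta n$ received bits each. Examples are weighted sums over all parity checks of weight at most $\delta n$, including redundant ones.

For Gallager codes, let $p_{\rm BP}$ be the supremum of the flip rates at which $\mathcal E=0$.

**Corollary.** *Consider random $(l,r)$-regular Gallager codes with $r>l\ge2$ and $r\ge4$, at flip rate $0<p\le1/2$.*

*(i) If $p<p_{\rm BP}$, any positive target bit error rate is attained with a bounded number of queries per bit, with probability tending to one over the code.*

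*(ii) If $p>p_{\rm BP}$, then $P^+>0$. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, every classical or quantum decoder making at most $\delta n/2$ queries per bit has bit error rate at least $P^+-\varepsilon$.*

*(iii) For all but countably many $p$, and for any degree $D\to\infty$ with $D=o(n)$, the least mean-square error of polynomials of degree $D$ converges in probability to $\mathcal E$.*

*Proof.* A fixed number of BP iterations reads a bounded number of bits, and all but $o(n)$ neighbourhoods are trees. This gives (i) and the upper bound in (iii). If $p>p_{\rm BP}$, BP also fails on a slightly better channel, so $P^+>0$, and (ii) follows from (4). The monotone function $\mathcal E$ has at most countably many discontinuities, so (3) completes (iii). ∎

For MN codes with $K,C,L\ge2$, let $p_s$ be the supremum of the flip rates at which $\mathcal E^+=0$, or zero if there are none. By the proof of Lemma 1, this does not depend on the class. For $K=L=2$ it is the density-evolution counterpart of the spinodal point located numerically in [4]. Below $p_s$, monotonicity shows that BP decodes with an arbitrarily weak hint $\theta_1>0$. Above $p_s$, the Theorem shows that every decoder of degree $o(n)$ retains a positive error, without a hint or with a sufficiently weak one.

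The biased messages of [4] are covered for decoders that act on the syndrome. Take $z$ to consist of the message and the channel noise, with $\theta_1$ equal to the message bias. An estimate $g(s)$ of $z_j$ of degree $D$ then gives an estimate $y_jg(s)$ of $x_j$ of degree at most $rD+1$, with the same error.

For $K\ge3$ and unbiased messages the bound is extreme. At $\theta+\epsilon$, let $v_d=\mathbb E\tanh^2(H^{(d)}/2)$ for a message bit. Each incoming check message has $\mathbb E\tanh^2(h^{(d+1)}/2)\le v_d^2$. By (7), applied to observations of the bit itself, these mean squares are subadditive. Hence $v_{d+1}\le\epsilon^2+Cv_d^2$, so $v_d\le2\epsilon^2$ for small $\epsilon$, and $\mathcal E_1^+=1$. Decoders of sublinear degree therefore do asymptotically no better than guessing on the message bits at any $p>0$. For $K=L=3$ and $C\ge4$, optimal decoding of the same codes succeeds up to Shannon's limit [7].

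In summary, for regular Gallager-type codes on the binary symmetric channel, the spinodal point limits every decoder of sublinear degree, however it is tailored to the code. The linear order of the degree is best possible, since degree $n$ includes the optimal decoder. The Theorem is not a lower bound on the running time of general algorithms, and it does not cover the sign of an unbounded polynomial. Other channels, irregular ensembles, and the rate at which $\delta$ must vanish near the spinodal point remain to be studied.

**References**

[1] C. E. Shannon, *Bell Syst. Tech. J.* **27**, 379 and 623 (1948).

[2] R. G. Gallager, *IRE Trans. Inf. Theory* **8**, 21 (1962).

[3] D. J. C. MacKay, *IEEE Trans. Inf. Theory* **45**, 399 (1999).

[4] Y. Kabashima, T. Murayama and D. Saad, *Phys. Rev. Lett.* **84**, 1355 (2000).

[5] S. Franz, M. Leone, A. Montanari and F. Ricci-Tersenghi, *Phys. Rev. E* **66**, 046120 (2002).

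[6] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008).

[7] K. Kasai, *MacKay–Neal codes achieve capacity under MAP decoding*, arXiv:2610.10277 (2026).

[8] S. Kudekar, T. Richardson and R. Urbanke, *IEEE Trans. Inf. Theory* **59**, 7761 (2013); K. Kasai, arXiv:2609.15526 (2026).

[9] T. Schramm and A. S. Wein, *Ann. Statist.* **50**, 1833 (2022).

[10] Y. Sohn and A. S. Wein, *Sharp phase transitions in estimation with low-degree polynomials*, Proc. STOC (2025).

[11] A. Montanari and A. S. Wein, *Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation*, arXiv:2212.06996 (2022).

[12] Z. Li, *Almost sharp equivalence between approximate message passing and low-degree polynomials*, arXiv:2609.06988 (2026).

[13] D. Fu, C. Jones, Y. Sohn and A. S. Wein, *Degree-$o(n)$ optimality of approximate message passing*, arXiv:2611.35830 (2026).

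[14] H. Huang and E. Mossel, *Optimal low degree hardness for broadcasting on trees*, arXiv:2502.04861 (2025).

[15] P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer, *Sum of squares lower bounds for refuting any CSP*, Proc. STOC (2017).

[16] D. Ruelle, *Statistical Mechanics: Rigorous Results* (Benjamin, 1969).

[17] F. Caltagirone, L. Zdeborová and F. Krzakala, *On convergence of approximate message passing*, Proc. IEEE ISIT (2014).

[18] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *J. ACM* **48**, 778 (2001).
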